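\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\al}{\alpha}
\newcommand{\om}{\omega}
\newcommand{\lb}{\lambda}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{problem}{Open problem}

\begin{document}

\title{\bf A spectral characterization of the single-input linear systems that are linearly stabilizable at every level of persistent excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

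\begin{abstract}
We study the system $\dot x=Ax+\al(t)Bu$, where the unknown signal $\al$ takes values in $[0,1]$ and has integral at least $\mu$ on each interval of length $T$. We ask for which pairs $(A,B)$ a constant linear stabilizing feedback, depending on $(T,\mu)$ but not on $\al$, exists for all $T\geq\mu>0$. For controllable single-input pairs, Chitour and Sigalotti proved that it is sufficient for $A$ to have no eigenvalue with positive real part. We settle the single-input case. A stabilizable pair has this property if and only if either $A$ has no such eigenvalue, or it has exactly one, counted with multiplicity, and no nonzero imaginary eigenvalue. With several inputs we give sufficient rank conditions, which are also necessary under explicit restrictions on the imaginary spectrum. In particular, when $A$ has no eigenvalue on the imaginary axis, the property holds if and only if the range of $B$ projects onto the whole unstable subspace.
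\end{abstract}

\section{Introduction}

A persistently excited (PE) linear system has the form
\begin{equation}\label{sys}
\dot x=Ax+\al(t)Bu,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where $\al$ is a measurable function with values in $[0,1]$ such that
\begin{equation}\label{pe}
\int_t^{t+T}\al(s)\,ds\geq\mu\qquad\text{for all }t\geq0.
\end{equation}
The signal $\al$ describes an unreliable actuator. The designer knows only $T$ and $\mu$, and looks for one feedback $u=-Kx$ that stabilizes \eqref{sys} for all such signals. The matrix $K$ is then called a $(T,\mu)$-stabilizer. We say that $(A,B)$ is \emph{PE-stabilizable} if it has a $(T,\mu)$-stabilizer for all $T\geq\mu>0$. Our aim is to identify the PE-stabilizable pairs.

The stabilization problem was posed by Chaillet, Chitour, Lor\'ia and Sigalotti \cite{CCLS}, who solved it for neutrally stable matrices and for the double integrator. The closest result to ours is the main theorem of Chitour and Sigalotti \cite[Theorem~3.2]{CS}: a controllable single-input pair is PE-stabilizable if $A$ has no \emph{unstable} eigenvalue, that is, no eigenvalue with positive real part. They also showed that some hypothesis is needed. If $(A,b)$ is a controllable planar pair, $\mu/T$ is small and $\lb$ is large, then $(A+\lb\Id,b)$ has no $(T,\mu)$-stabilizer \cite[Corollary~4.6]{CS}. These results are surveyed in \cite{CMS}. Later work treated Lipschitz signals in the plane \cite{MCS}, delayed feedback \cite{M}, the duality between rates of convergence and divergence \cite{CCS}, and random signals \cite{CM}. In the related literature on denial of service, unstable plants are stabilized under bounds on the duration and frequency of the interruptions (see, e.g., \cite{DT}). To our knowledge, no necessary and sufficient condition for PE-stabilizability was available.

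Our main result, Theorem~\ref{main}, gives such a condition for single-input systems of any dimension. \emph{A pair $(A,b)$ is PE-stabilizable if and only if it is stabilizable and either $A$ has no unstable eigenvalue, or $A$ has exactly one unstable eigenvalue, counted with multiplicity, and no nonzero imaginary eigenvalue.} The class found in \cite{CS} can thus be enlarged by exactly one family. In that family, one input controls both an exponentially unstable mode and a chain of integrators of any length. Replacing the integrators by a harmonic oscillator, however slow, destroys PE-stabilizability.

For any number of inputs, Theorem~\ref{suff} shows that three rank conditions of Hautus type imply PE-stabilizability. The first says that the range of $B$ projects onto the unstable subspace of $A$, and it is always necessary. All three are necessary if the nonzero imaginary eigenvalues are nonresonant (Definition~\ref{nonres}) and, in addition, $A$ is invertible or its unstable eigenvalues are real (Theorem~\ref{multi}). This covers every matrix with no eigenvalue on the imaginary axis. We do not classify the remaining multi-input pairs.

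The stabilizers combine a high gain on the unstable modes with the low-gain design of Zhou, Duan and Lin \cite{ZDL,ZLD} on the integrators. The harder part is necessity, since all gains have to be excluded, however large and however badly scaled. In \cite{CS} this is done in the plane by parameterizing the gains. We use instead an estimate that is independent of the gain (Proposition~\ref{key}). If a linear function of the state is not directly driven by the input, then some well-excited signal prevents it from decreasing by more than a fixed factor. The proof uses an annihilating polynomial, as in Tur\'an's power sum method \cite{Tu}, and the bound on the rank of Hankel matrices familiar from realization theory \cite{F}.

Section~\ref{s-def} contains the definitions and some elementary lemmas. Stabilizers are constructed in Section~\ref{s-suff}, and obstructions are established in Section~\ref{s-nec}. The two are combined in Section~\ref{s-char}. Section~\ref{s-open} lists the questions left open.

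\section{Notations and definitions}\label{s-def}

The matrices $A$, $B$ and $K$ are real, of sizes $n\times n$, $n\times m$ and $m\times n$. We write $b$ for $B$ when $m=1$. Vectors carry the Euclidean norm and matrices the induced norm. The spectrum of $A$ is denoted by $\sigma(A)$.

\begin{deff}[$(T,\mu)$-stabilizer]
For $T\geq\mu>0$, let $\G(T,\mu)$ be the set of measurable functions $\al:[0,\infty)\to[0,1]$ satisfying \eqref{pe}. A gain $K$ is a \emph{$(T,\mu)$-stabilizer} if there are $C,\gamma>0$ such that, for all $\al\in\G(T,\mu)$, the solutions of
\begin{equation}\label{cl}
\dot x=(A-\al(t)BK)x
\end{equation}
satisfy $\|x(t)\|\leq Ce^{-\gamma t}\|x(0)\|$ for $t\geq0$. The pair $(A,B)$ is \emph{PE-stabilizable} if such a gain exists for all $T\geq\mu>0$.
\end{deff}

Since $\G(T,\mu)$ is invariant under forward shifts, the estimate is uniform in the initial time. The choice $\al\equiv1$ shows that $A_K=A-BK$ is Hurwitz for each $(T,\mu)$-stabilizer $K$.

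Let $\R^n=X^-\oplus X^0\oplus X^+$ be the spectral decomposition of $A$ according to the sign of the real part, and let $\Pi^+$ be the associated projector onto $X^+$. We use the following spaces of complex row vectors:
\begin{itemize}
\item $\cU$, the sum of the generalized left eigenspaces of the unstable eigenvalues;
\item $\cU_c$, the same sum taken over the nonreal unstable eigenvalues only;
\item $\cN_\om=\{w\mid wA=i\om w\}$, for $\om\in\R$.
\end{itemize}

\begin{deff}[Rank conditions]
A space of rows is \emph{fully actuated} if $\psi B\neq0$ for each of its nonzero elements $\psi$. We consider three conditions.
\begin{itemize}
\item[(C1)] $\cU$ is fully actuated.
\item[(C2)] $\cN_\om\oplus\cU$ is fully actuated for every $\om\neq0$.
\item[(C3)] $\cN_0\oplus\cU_c$ is fully actuated.
\end{itemize}
\end{deff}

Condition (C1) means that $\Pi^+B$ maps $\R^m$ onto $X^+$. It follows from (C2), but it is convenient to name it separately. Real unstable eigenvalues do not appear in (C3).

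\begin{deff}[Nonresonant eigenvalue]\label{nonres}
An eigenvalue $i\om$ of $A$, with $\om\in\R\setminus\{0\}$, is \emph{nonresonant} if it is algebraically simple, no other eigenvalue has imaginary part $\om$, and no two unstable eigenvalues are symmetric with respect to the line $\Im z=\om$.
\end{deff}

\begin{lemma}\label{basic}
\begin{enumerate}
\item If $\mu\leq\mu'\leq T'\leq T$, then every $(T,\mu)$-stabilizer is a $(T',\mu')$-stabilizer.
\item PE-stabilizability is unaffected by linear changes of coordinates and by replacing $A$ with $cA$, $c>0$.
\item If $B$ is surjective, then $(A,B)$ is PE-stabilizable.
\item Let $V\subset\R^n$ be an $A$-invariant subspace and $U\subset\R^m$ a subspace with $BU\subset V$. If $(A|_V,B|_U)$ and the pair induced by $(A,B)$ on $\R^n/V$ are PE-stabilizable, then so is $(A,B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point 1 follows from $\G(T',\mu')\subset\G(T,\mu)$, and point 2 from changing variables in space and time. For point 3, observe that
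\begin{equation}\label{avg}
\int_s^t\al\geq\frac\mu T(t-s)-\mu\qquad(t\geq s\geq0,\ \al\in\G(T,\mu)),
\end{equation}
and take $BK=k\Id$ with $k\mu/T>\|A\|$. For point 4, let $\pi$ be the quotient map and $P$ a projector onto $V$. Let $K_1:V\to U$ and $K_2$ be $(T,\mu)$-stabilizers of the restricted and quotient pairs, and put $K=K_1P+K_2\pi$. In the coordinates $(Px,\pi x)$, system \eqref{cl} is block triangular. Its diagonal blocks are uniformly exponentially stable and its off-diagonal block is uniformly bounded.
\end{proof}

The next lemma will allow us to replace powers of $A$ by short intervals on which $\al=0$.

\begin{lemma}\label{markov}
There is $c_1\geq1$, depending only on $n$, with the following property. If $\|A\|\leq1$, $0<h\leq1$ and $0\leq j\leq n$, then for every complex row $\psi$ and every $x\in\C^n$,
\[
|\psi A^jx|\leq c_1h^{-j}\max_{0\leq s\leq h}|\psi e^{sA}x|.
\]
\end{lemma}

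\begin{proof}
By the Cayley--Hamilton theorem, $g(r)=\psi e^{rhA}x$ solves an equation $g^{(n)}=\sum_{j<n}a_jg^{(j)}$ with $|a_j|\leq2^n$. For solutions of such equations, $\max_{[0,1]}|g|$ depends continuously on the coefficients and the initial data, and is positive when the initial data are nonzero. Compactness and homogeneity give the bound on $g^{(j)}(0)=h^j\psi A^jx$ for $j<n$. The equation then gives it for $j=n$.
\end{proof}

\section{Stabilization in the presence of unstable eigenvalues}\label{s-suff}

We start from the known case of a spectrum in the closed left half-plane.

\begin{prop}[\cite{CS}; see also \cite{CMS}]\label{known}
If $(A,B)$ is stabilizable and $A$ has no unstable eigenvalue, then $(A,B)$ is PE-stabilizable.
\end{prop}

\begin{proof}
For controllable single-input pairs this is \cite[Theorem~3.2]{CS}. The general case follows by induction on $m$, the matrix $A$ being Hurwitz when $m=0$. Indeed, let $V$ be the controllable subspace of the first column of $B$. The quotient pair is stabilizable and its first column vanishes, so Lemma~\ref{basic}(4) applies.
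\end{proof}

We also need the parametric Lyapunov equation of \cite{ZDL,ZLD}, in the following form.

\begin{lemma}\label{low}
Let $N$ be a nilpotent $q\times q$ matrix and let $(N,\Gamma)$ be controllable. For each $\eps>0$ there is an invertible matrix $S$ such that $\hat N=SNS^{-1}$ and $\hat\Gamma=S\Gamma$ satisfy
\[
\hat N+\hat N^T=\hat\Gamma\hat\Gamma^T-\eps\Id,\qquad\|\hat\Gamma\|^2\leq q\eps,\qquad\|\hat N\|\leq q\eps.
\]
\end{lemma}

\begin{proof}
The matrix $W=\int_0^\infty e^{-\eps t}e^{-tN}\Gamma\Gamma^Te^{-tN^T}dt$ is positive definite and solves $NW+WN^T+\eps W=\Gamma\Gamma^T$. The choice $S=W^{-1/2}$ gives the identity. Taking traces, we get $\Tr(\hat\Gamma\hat\Gamma^T)=q\eps$. Since $\Tr(\hat N^2)=0$,
\[
2\Tr(\hat N\hat N^T)=\Tr\big((\hat N+\hat N^T)^2\big)=\Tr\big((\hat\Gamma\hat\Gamma^T)^2\big)-q\eps^2\leq q^2\eps^2.\qedhere
\]
\end{proof}

The essential new case is that of integrators driven by real unstable modes. Suppose that a high gain makes such a mode follow a constant reference. While the actuator is off, the mode drifts away from the reference but keeps its sign. The integrators therefore see an uncertain gain that is always positive.

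\begin{prop}\label{core}
Let $R$ have only positive real eigenvalues, let $N$ be nilpotent, and let $(N,\Gamma)$ be controllable. Then the system
\[
\dot\xi=R\xi+\al v,\qquad\dot y=Ny+\Gamma\xi,\qquad\xi,v\in\R^p,\quad y\in\R^q,
\]
with input $v$, is PE-stabilizable.
\end{prop}

\begin{proof}
Fix $T$ and $\mu$. By applying the same change of basis to $\xi$ and $v$, we can write $R=\Lambda+E$, where $\Lambda$ is a fixed positive diagonal matrix and $\|E\|\leq1$ is as small as we wish. Define $k$ by $k\mu/T=\|\Lambda\|+2$. By \eqref{avg}, the transition matrix $\Xi(t,s)=e^{-k\int_s^t\al}e^{(t-s)R}$ of $R-k\al\Id$ satisfies
\begin{equation}\label{Xi}
\|\Xi(t,s)\|\leq e^{k\mu}e^{-(t-s)}.
\end{equation}
Put $G(t)=\Id+\int_0^t\Xi(t,s)R\,ds$. This matrix is bounded uniformly in $t$ and $\al$, and
\[
\dot G=(R-k\al\Id)G+k\al\Id.
\]
Let $G_0$ be defined in the same way with $\Lambda$ in place of $R$. Then $G_0(t)$ is diagonal, $G_0(t)\geq\Id$, and
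\[
\|G(t)-G_0(t)\|\leq e^{k\mu}\int_0^\infty e^{-(\|\Lambda\|+2)\tau}\|e^{\tau R}R-e^{\tau\Lambda}\Lambda\|\,d\tau.
\]
By dominated convergence, the right-hand side tends to zero with $E$. We fix the basis so that it is at most $1/2$. Then $G+G^T\geq\Id$ for all $t$ and all $\al\in\G(T,\mu)$.

Apply Lemma~\ref{low} with $\eps\in(0,1]$, put $\eta=Sy$, and choose the constant linear feedback
\[
v=-k(\xi+\hat\Gamma^T\eta).
\]
As in singular perturbation theory, we introduce the deviation $z=\xi+G\hat\Gamma^T\eta$ of the fast variable. The closed loop becomes
\[
\dot\eta=(\hat N-\hat\Gamma G\hat\Gamma^T)\eta+\hat\Gamma z,\qquad
\dot z=(R-k\al\Id)z+G\hat\Gamma^T\dot\eta.
\]
The matrix $F=\hat N-\hat\Gamma G\hat\Gamma^T$ satisfies $F+F^T\leq-\eps\Id$, so its transition matrix has norm at most $e^{-\eps(t-s)/2}$. Moreover,
\[
\|G\hat\Gamma^T\dot\eta\|\leq C\big(\eps^{3/2}\|\eta\|+\eps\|z\|\big),
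\]
where, here and below, $C$ is independent of $\eps$, $\al$ and $t$. Let $a$ and $d$ be the maxima over $s\in[0,t]$ of $e^{\eps s/4}\|\eta(s)\|$ and $e^{\eps s/4}\|z(s)\|$. Variation of constants and \eqref{Xi} give
\[
a\leq\|\eta(0)\|+C\eps^{-1/2}d,\qquad d\leq C\big(\|z(0)\|+\eps^{3/2}a+\eps d\big).
\]
Substituting the first inequality into the second yields $d\leq C(\|z(0)\|+\|\eta(0)\|+\eps d)$. Fix $\eps$ so small that the last term can be absorbed. Then $a$ and $d$ are bounded by a multiple of $\|z(0)\|+\|\eta(0)\|$, uniformly in $t$ and $\al$. Since $G$ is uniformly bounded, the feedback is a $(T,\mu)$-stabilizer.
\end{proof}

The general case is obtained by two triangular decompositions.

\begin{thm}\label{suff}
Every pair $(A,B)$ satisfying {\rm(C1)}, {\rm(C2)} and {\rm(C3)} is PE-stabilizable.
\end{thm}

\begin{proof}
Let $U=\ker(\Pi^+B)$ and $V=X^-+\sum_{j<n}A^jBU$. The space $V$ is $A$-invariant and contained in $X^-\oplus X^0$. The pair $(A|_V,B|_U)$ is stabilizable, because the quotient of $V$ by its controllable subspace is a quotient of $X^-$. By Proposition~\ref{known} and Lemma~\ref{basic}(4), it suffices to treat the pair induced on
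\[
\R^n/V=X^+\oplus Y,\qquad Y=(X^-\oplus X^0)/V.
\]
Let $N$ be the map induced by $A$ on $Y$. Its spectrum lies on the imaginary axis. The $Y$-component of $B$ vanishes on $U$, so it equals $D\Pi^+B$ for some linear map $D:X^+\to Y$. By (C1), we can take $v=\Pi^+Bu\in X^+$ as a new input. The quotient system is then
\begin{equation}\label{quot}
\dot\xi=A\xi+\al v,\qquad\dot\zeta=N\zeta+\al Dv,\qquad(\xi,\zeta)\in X^+\oplus Y.
\end{equation}
We identify rows on $\R^n/V$ with rows on $\R^n$ that vanish on $V$.

Suppose that $wN=i\om w$ with $w\neq0$ and $\om\neq0$. The row $(\xi,\zeta)\mapsto w\zeta-wD\xi$ would be a nonzero element of $\cN_\om\oplus\cU$ annihilating $B$, contrary to (C2). Hence $N$ is nilpotent.

Split $X^+=X_r\oplus X_c$ according to whether the eigenvalues are real or not, and split $\xi$, $v$ and $D$ accordingly. We apply Lemma~\ref{basic}(4) to \eqref{quot}, with the subspaces $\{\xi_c=0\}$ and $\{v_c=0\}$. The quotient $\dot\xi_c=A\xi_c+\al v_c$ is covered by Lemma~\ref{basic}(3). With $R=A|_{X_r}$ and $y=\zeta-D_r\xi_r$, the restricted system reads
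\[
\dot\xi_r=R\xi_r+\al v_r,\qquad\dot y=Ny+\Gamma\xi_r,\qquad\Gamma=ND_r-D_rR.
\]
If $Y=\{0\}$, Lemma~\ref{basic}(3) applies again. Otherwise, let $wN=0$ with $w\neq0$. If $wD_r$ vanished, the row $(\xi,\zeta)\mapsto w\zeta-wD_c\xi_c$ would contradict (C3). Therefore $w\Gamma=-wD_rR\neq0$. By the Hautus test $(N,\Gamma)$ is controllable, and Proposition~\ref{core} completes the proof.
\end{proof}

\section{Obstructions to stabilization}\label{s-nec}

Throughout this section we assume that $\|A\|\leq1$. By Lemma~\ref{basic}(2), this is no restriction in statements about PE-stabilizability.

A \emph{word} is a function $\al:[0,\tau)\to\{0,1\}$ with finitely many switches. Its \emph{length} is $|\al|=\tau\geq0$, and its \emph{idle time} is the measure of $\{\al=0\}$. It is \emph{$\mu$-closed} if it ends with an interval of length $\mu$ on which it equals $1$. Given $K$, we denote by $\Phi_\al$ the transition matrix of \eqref{cl} from time $0$ to time $|\al|$. All our negative results use the following criterion.

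\begin{lemma}\label{concat}
Let $K$ be a gain, $\psi$ a nonzero complex row, and $I,\mu>0$. Suppose that for each $x\in\R^n$ with $\psi x\neq0$ there is a $\mu$-closed word $\al$, with idle time at most $I$, such that $|\psi\Phi_\al x|\geq|\psi x|$. Then $K$ is not a $(2I+\mu,\mu)$-stabilizer.
\end{lemma}

\begin{proof}
Start from a point with $\psi x\neq0$ and apply the hypothesis repeatedly. The words obtained have length at least $\mu$, so their concatenation is defined on $[0,\infty)$. The corresponding solution does not tend to zero. An interval of length $2I+\mu$ either contains a whole word or is covered by two consecutive words. In both cases the signal has integral at least $\mu$ on it.
\end{proof}

\subsection{A lower bound independent of the gain}

We first show that a linear recurrent sequence which starts out nearly constant cannot decay arbitrarily fast.

\begin{lemma}\label{turan}
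There is $c_2\geq1$, depending only on $n$, with the following property. Let $a_j=\psi F^jz$, where $F$ is a complex $n\times n$ matrix, $\psi$ is a row and $z\in\C^n$. If $|a_j-a_0|\leq|a_0|/2$ for $0\leq j\leq n$, then for every integer $N\geq1$,
\[
|a_0|\leq e^{c_2N}\max_{N\leq j\leq nN}|a_j|.
\]
\end{lemma}

\begin{proof}
Define $\eps\in(0,1)$ by $(1+\eps)^n=7/6$. With $\zeta$ running over the eigenvalues of $F$, counted with multiplicity, set
\[
P(X)=\prod_{|\zeta|\leq\eps}(X-\zeta),\qquad Q(X)=\prod_{|\zeta|>\eps}\big(1-\zeta^{-N}X^N\big).
\]
The characteristic polynomial of $F$ divides $PQ$. Hence
\[
\psi P(F)z=\psi P(F)\big(\Id-Q(F)\big)z.
\]
The polynomial $P$ is monic of degree at most $n$, and the moduli of its other coefficients sum to at most $1/6$. The left-hand side thus has modulus at least $\frac12|a_0|-\frac16\cdot\frac32|a_0|=|a_0|/4$. The monomials of $P(1-Q)$ have degrees between $N$ and $nN$, and the moduli of their coefficients sum to at most $\frac76(2\eps^{-N})^n$. We can therefore take $c_2=\log(5\cdot2^n\eps^{-n})$.
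\end{proof}

\begin{prop}\label{key}
There are $L,\kappa\geq1$, depending only on $n$, with the following property. For every gain $K$, every complex row $\psi$ with $\psi B=0$ and every $x\in\C^n$, there is a $1$-closed word $\al$ with $|\al|\leq L$ and
\[
|\psi\Phi_\al x|\geq|\psi x|/\kappa.
\]
\end{prop}

\begin{proof}
Put
\[
c_3=72nc_1c_2,\qquad\Delta=4c_3,\qquad L=2n\Delta+n,\qquad\kappa=2^{c_3}.
\]
We may assume that $\psi x\neq0$ and scale $x$ so that $|\psi x|=\kappa$. Suppose, for a contradiction, that
\begin{equation}\label{small}
|\psi\Phi_\al x|\leq1\quad\text{for all $1$-closed words $\al$ with }|\al|\leq L.
\end{equation}
Define $M(\tau)=\sup\{|\psi\Phi_\al x|\mid|\al|\leq\tau\}$, where the words need not be closed. This function is finite and nondecreasing, and $M(0)=\kappa$. We show that \eqref{small} forces $M$ to grow doubly exponentially, and that such growth is impossible in dimension $n$.

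\medskip\noindent\emph{Step 1. If $k\geq c_3$, $\tau\leq2n\Delta$ and $M(\tau)\geq2^k$, then $M(\tau+c_3/k)\geq2M(\tau)$.}

Let $h=c_3/(2k)\leq1/2$ and assume that $M(\tau+2h)<2M(\tau)$. Choose a word $\beta$ with $|\beta|\leq\tau$ such that $z=\Phi_\beta x$ satisfies $|\psi z|\geq M(\tau)/2$. Set $y(t)=\psi e^{tA_K}z$. Since $\psi B=0$, we have $\dot y(t)=\psi Ae^{tA_K}z$. For $t\in[0,h]$, Lemma~\ref{markov} gives
\[
|\dot y(t)|\leq\frac{c_1}h\max_{0\leq s\leq h}|\psi e^{sA}e^{tA_K}z|\leq\frac{c_1}hM(\tau+2h)\leq\frac{4c_1}h|y(0)|.
\]
Thus $|y(t)-y(0)|\leq|y(0)|/2$ for $0\leq t\leq h/(8c_1)$. Let $N=\lceil8nc_1/h\rceil$, so that $N\leq9nc_1/h=k/(4c_2)$. Lemma~\ref{turan} applies to $a_j=y(j/N)$. For $N\leq j\leq nN$, the number $a_j$ equals $\psi\Phi_\al x$ for a $1$-closed word $\al$ of length at most $\tau+n\leq L$. By \eqref{small},
\[
2^{k-1}\leq|y(0)|\leq e^{c_2N}\leq e^{k/4}.
\]
This is false because $k\geq2$, and Step 1 is proved.

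Now let $\tau\leq(2n-1)\Delta$ and $k=\log_2M(\tau)\geq c_3$. Apply Step 1 successively $\lceil3k\rceil$ times with this value of $k$. The total increase in time is at most $4c_3=\Delta$. Hence
\begin{equation}\label{growth}
M(\tau+\Delta)\geq M(\tau)^4\qquad\text{for }0\leq\tau\leq(2n-1)\Delta.
\end{equation}

\noindent\emph{Step 2. A rank argument.}

For $j=0,\dots,n$, put $M_j=M(2j\Delta)$ and choose a word $\al_j$ of length at most $2j\Delta$ with $|\psi\Phi_{\al_j}x|\geq M_j/2$. Cutting it at its midpoint, we write $\Phi_{\al_j}=U_jV_j$, where $U_j$ and $V_j$ are transition matrices of words of length at most $j\Delta$. The $(n+1)\times(n+1)$ matrix with entries
\[
H_{jl}=\frac{(\psi U_j)(V_lx)}{\sqrt{M_jM_l}}
\]
has rank at most $n$, and $|H_{jj}|\geq1/2$. Let $j\neq l$ and $r=\max(j,l)$. By \eqref{growth},
\[
|\psi U_jV_lx|\leq M\big((2r-1)\Delta\big)\leq M_r^{1/4}.
\]
Since all $M_j$ are at least $\kappa$, it follows that $|H_{jl}|\leq\kappa^{-3/4}<1/(2n)$. So $H$ is strictly diagonally dominant, and therefore invertible. This is a contradiction.
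\end{proof}

\begin{prop}\label{rank}
Every PE-stabilizable pair satisfies {\rm(C1)}. In particular, $A$ has at most $m$ unstable eigenvalues, counted with multiplicity.
\end{prop}

\begin{proof}
Suppose that $\psi\in\cU\setminus\{0\}$ and $\psi B=0$. The row $\psi e^{-SA}$ tends to zero as $S\to+\infty$, and lies in the span of $\psi,\psi A,\dots,\psi A^{n-1}$. It can thus be written as $\sum_{j<n}d_j(S)\psi A^j$ with $d_j(S)\to0$. Fix $S>0$ such that $c_1\sum_j|d_j(S)|\leq1/\kappa$. By Lemma~\ref{markov}, for all $x$,
\[
|\psi x|=|\psi e^{-SA}e^{SA}x|\leq\frac1\kappa\max_{S\leq s\leq S+1}|\psi e^{sA}x|.
\]
An idle interval of length at most $S+1$ therefore multiplies $|\psi x|$ by at least $\kappa$. We follow it by the word given by Proposition~\ref{key}. Lemma~\ref{concat} then applies to every gain $K$, with $I=S+1+L$ and $\mu=1$.
\end{proof}

\subsection{An a priori bound on single-input stabilizers}

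Single-input stabilizers may have arbitrarily large norm. We show that, if $T$ is large enough, their transition matrices nevertheless obey a common bound. Set $T_1=2L+5$.

\begin{prop}\label{nopeak}
Let $(A,b)$ be controllable. There is a constant $C$, depending only on $(A,b)$, such that every $(T_1,1)$-stabilizer $K$ satisfies
\begin{equation}\label{gain}
\|K\|\leq C(1+|Kb|)
\end{equation}
and $\|\Phi_\al\|\leq C$ for all words with $|\al|\leq1$.
\end{prop}

\begin{proof}
All constants below depend only on $(A,b)$. By controllability, $\|\psi\|_b=\max_{0\leq j<n}|\psi A^jb|$ is a norm on rows. Recall that $A_K$ is Hurwitz. For $r\geq2$, set $\varphi=K(r\Id-A_K)^{-1}$. We first bound $\varphi$ independently of $K$ and $r$.

From $r\Id-A_K=r\Id-A+bK$ we obtain
\begin{equation}\label{res}
b\varphi=\Id-(r\Id-A)(r\Id-A_K)^{-1}=\Id-\Big(\Id-\frac Ar\Big)\int_0^\infty re^{-rt}e^{tA_K}\,dt.
\end{equation}
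In particular,
\[
|1-\varphi b|=|\det(\Id-b\varphi)|=\frac{|\det(r\Id-A)|}{|\det(r\Id-A_K)|}\leq\frac{(r+1)^n}{r^n}\leq2^n.
\]
Assume that $\varphi\neq0$. Choose $j<n$ with $|\varphi A^jb|=\|\varphi\|_b$, and put
\[
\theta=\frac{\varphi b}{\varphi A^jb},\qquad\psi=\varphi-\theta\varphi A^j.
\]
Then $|\theta|\leq1$, $\psi b=0$, and $\|\varphi-\psi\|_b\leq C|\theta|\,\|\varphi\|_b=C|\varphi b|$ is bounded. It remains to bound $\psi$.

For $x\in\R^n$, let
\[
\Omega(x)=\sup\big\{|\psi e^{sA}e^{tA_K}e^{s'A}x|\ \big|\ s,s'\in[0,1],\ t\geq0\big\}.
\]
Two applications of Lemma~\ref{markov} give $|\psi A^le^{tA_K}A^{l'}x|\leq c_1^2\Omega(x)$ for $0\leq l,l'\leq n$ and $t\geq0$. Multiplying \eqref{res} by $\psi A^l$ on the left and by $A^{l'}x$ on the right, we get $|\psi A^lb|\,|\varphi A^{l'}x|\leq3c_1^2\Omega(x)$ for $l,l'<n$. Hence
\[
\|\psi\|_b\,|\psi x|\leq6c_1^2\,\Omega(x).
\]
Suppose that $\|\psi\|_b>6c_1^2\kappa$. Then, whenever $\psi x\neq0$, some word with idle time at most $2$ multiplies $|\psi x|$ by at least $\kappa$. Following it by the word of Proposition~\ref{key}, we meet the hypothesis of Lemma~\ref{concat} with $I=L+2$ and $\mu=1$. This contradicts the assumption on $K$. We conclude that $\|\varphi\|\leq C_1$, with $C_1$ independent of $K$ and $r$.

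The definition of $\varphi$ gives $\varphi(r\Id-A)=(1-\varphi b)K$, whence $(1-\varphi b)\big(1+K(r\Id-A)^{-1}b\big)=1$ and
\[
K=\big(1+K(r\Id-A)^{-1}b\big)\,\varphi(r\Id-A).
\]
Since $\|(r\Id-A)^{-1}-r^{-1}\Id\|\leq2/r^2$, we deduce that
\[
\|K\|\leq2C_1r+2C_1|Kb|+\frac{4C_1\|b\|}r\|K\|.
\]
The choice $r=\max(2,8C_1\|b\|)$ proves \eqref{gain}.

Finally, $Kb=\Tr A-\Tr A_K>-n$. If $Kb\leq1$, then $K$ is bounded by \eqref{gain}, and so is $\Phi_\al$ for $|\al|\leq1$. If $Kb>1$, the row $c=K/(Kb)$ is bounded and $cb=1$. The form $W(x)=\|x-bcx\|^2+|cx|^2$ is then equivalent to $\|x\|^2$, uniformly in $K$. Since $(\Id-bc)b=0$, along \eqref{cl} we have
\[
\dot W\leq CW-2\al\,Kb\,|cx|^2\leq CW,
\]
which gives the bound on $\Phi_\al$.
\end{proof}

\subsection{An oscillator and an unstable mode sharing one input}

To damp the oscillator, the input has to excite the unstable mode, at least slightly. An idle interval amplifies this excitation, and its length can be chosen so that the oscillator is pushed outwards.

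\begin{prop}\label{osc}
Let $m=1$. If $A$ has an eigenvalue $\lb>0$ and an eigenvalue $i\om$ with $\om>0$, then $(A,b)$ is not PE-stabilizable.
\end{prop}

\begin{proof}
Suppose that it is. The controllable subspace is invariant under \eqref{cl}, so the restricted pair is PE-stabilizable. By stabilizability, the restriction of $A$ still has the eigenvalues $\lb$ and $i\om$. We may thus assume that $(A,b)$ is controllable.

Choose left eigenvectors $\ell$ and $w$ for $\lb$ and $i\om$, normalized by $\ell b=wb=1$, and put $\psi=w-\ell\neq0$. Along \eqref{cl}, the function $\eta(t)=e^{-i\om t}\psi x(t)$ satisfies
\begin{equation}\label{eta}
\dot\eta(t)=(i\om-\lb)e^{-i\om t}\ell x(t),\qquad|i\om-\lb|\leq2.
\end{equation}
Let $K$ be any $(T_1,1)$-stabilizer. The constants below do not depend on $K$.

\medskip\noindent\emph{Step 1. A seminorm with bounded growth.}
Define
\[
q(x)=\sup_{|\al|\leq1}|\ell\Phi_\al x|,\qquad p(x)=\max_{0\leq j<n}q(A^jx).
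\]
Proposition~\ref{nopeak} gives $p(x)\leq C\|x\|$. The Cayley--Hamilton theorem gives $p(e^{tA}x)\leq Cp(x)$ for $t\in[0,1]$. Consider the solution $x(\cdot)$ starting at $x$ under a word of length at most $1$, and let $J(t)=-\int_0^t\al(s)Kx(s)\,ds$. Applying $\ell$ to \eqref{cl}, we find
\[
J(t)=\ell x(t)-\ell x-\lb\int_0^t\ell x(s)\,ds,
\]
so that $|J(t)|\leq3q(x)$. Variation of constants and an integration by parts give
\[
x(t)-e^{tA}x=bJ(t)+\int_0^tAe^{(t-s)A}b\,J(s)\,ds.
\]
This vector has norm at most $Cq(x)\leq Cp(x)$. Therefore $p(x(t))\leq C_2\,p(x)$ for some $C_2\geq1$. By iteration, every word satisfies
\begin{equation}\label{tame}
|\ell\Phi_\al x|\leq p(\Phi_\al x)\leq C_2^{|\al|+1}p(x).
\end{equation}

\noindent\emph{Step 2. The destabilizing words.}
Define $S$ by $e^{\lb S}=12$, and set
\[
I=2+S+\frac{2\pi}\om,\qquad\mu=\frac1{2c_1C_2^{I+2}}\leq1.
\]
Let $x\in\R^n$ with $\psi x\neq0$, and let $M=\sup_{|\al|\leq2}|\ell\Phi_\al x|$. Lemma~\ref{markov} gives $p(x)\leq c_1M$. We build a word in three parts.

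The first part has length $\tau\leq2$ and is chosen so that $|\ell x(\tau)|\geq M/2$. By \eqref{eta}, it changes $\eta$ by at most $4M$.

The second part is an idle interval of length $s$. It changes $\eta$ by
\[
e^{-i\om\tau}\ell x(\tau)-e^{(\lb-i\om)s}e^{-i\om\tau}\ell x(\tau).
\]
The first term has modulus at most $M$. We choose $s\in[S,S+2\pi/\om]$ so that the second term, with its sign, is a nonnegative multiple of $\eta(0)=\psi x$. Its modulus is at least $6M$.

The third part is an interval of length $\mu$ with $\al=1$. By \eqref{eta} and \eqref{tame}, it changes $\eta$ by at most $2\mu C_2^{I+2}c_1M=M$.

The resulting word is $\mu$-closed, has idle time at most $I$, and satisfies
\[
|\psi\Phi_\al x|\geq|\psi x|+6M-4M-M-M=|\psi x|.
\]
By Lemma~\ref{concat}, no $(T_1,1)$-stabilizer is a $(2I+\mu,\mu)$-stabilizer. By Lemma~\ref{basic}(1), there is then no $(T,\mu)$-stabilizer for $T=\max(T_1,2I+\mu)$, a contradiction.
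\end{proof}

\subsection{Nonresonant oscillators with several inputs}

Proposition~\ref{nopeak} relies on the input being scalar. For nonresonant eigenvalues we can do without it.

\begin{prop}\label{osc2}
If $(A,B)$ is PE-stabilizable and $i\om$ is a nonresonant eigenvalue of $A$, then $\cN_\om\oplus\cU$ is fully actuated.
\end{prop}

\begin{proof}
\emph{Step 1. An estimate on exponential polynomials.}
Let $\cE$ be the complex space spanned by the functions $s^je^{(\lb-i\om)s}$, where $0\leq j<n$ and $\lb\in\sigma(A)\setminus\{i\om\}$. Fix a norm on $\cE$. For $g\in\cE$, let $g^+$ be the sum of the terms of $g$ with $\Re\lb>0$. We claim that for every $Q>0$ there is $S>0$ such that
\begin{equation}\label{onesided}
\max_{0\leq s\leq S}\Re g(s)\geq Q\|g^+\|\qquad\text{for all }g\in\cE.
\end{equation}

Each exponent $\lb-i\om=a+i\theta$ has $\theta\neq0$. Associate with it the function equal to $e^{-as}$ on $[0,2\pi/|\theta|]$ and to zero elsewhere. Let $\chi$ be the convolution of all these functions, each taken $n$ times. Then $\chi$ is supported on an interval $[0,S_0]$ and is positive in its interior. Moreover, $z\mapsto\int\chi(s)e^{zs}ds$ vanishes to order at least $n$ at each exponent, so $\int\chi g=0$ for all $g\in\cE$. Consequently, $\Re g$ takes a positive value on $[0,S_0]$ unless it vanishes identically. By compactness, $f\mapsto\max_{[0,S_0]}f$ dominates a norm on the finite-dimensional real space $\{\Re g\mid g\in\cE\}$.

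By nonresonance, no exponent with positive real part is the conjugate of an exponent. Thus $g+\bar g=0$ implies $g^+=0$, and $g^+$ is a real-linear function of $\Re g$. It follows that $\|g^+\|\leq C\max_{[0,S_0]}\Re g$. We apply this inequality to the translate $g(t+\cdot)$. Since $\|g^+(t+\cdot)\|/\|g^+\|\to\infty$ as $t\to\infty$, uniformly over $g^+\neq0$, we obtain \eqref{onesided}.

\medskip\noindent\emph{Step 2. The destabilizing words.}
Suppose that $\psi=w+\ell\neq0$ annihilates $B$, with $w\in\cN_\om$ and $\ell\in\cU$. By Proposition~\ref{rank}, $w\neq0$. Let $v$ be the right eigenvector for $i\om$ with $wv=1$. Then $\psi v=1$, $\psi\Pi^+=\ell$, and the spectral projector $vw$ is a polynomial in $A$ of degree less than $n$.

Let $K$ be any gain. Put
\[
\tilde A=A-i\om\Id,\qquad\Psi_\al=e^{-i\om|\al|}\Phi_\al,\qquad\nu(z)=\max_{0\leq j\leq n}|\ell A^jz|.
\]
Since $\psi(\tilde A-\al BK)=\ell\tilde A$, every word $\al$ and every $z\in\C^n$ satisfy
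\begin{equation}\label{drift}
|\psi\Psi_\al z-\psi z|\leq2|\al|\sup_{|\al'|\leq|\al|}\nu(\Phi_{\al'}z).
\end{equation}

Fix $x\in\R^n$ and let $M=\sup_{|\al|\leq L+1}\nu(\Phi_\al x)$. The positive constants $c,C,C'$ below depend on neither $K$ nor $x$. Choose $j\leq n$ and a word $\beta$ with $|\beta|\leq L+1$ such that $z=\Psi_\beta x$ satisfies $|\ell A^jz|\geq M/2$. Proposition~\ref{key}, applied to the vector $A^j\Pi^+z$, gives a $1$-closed word $\gamma$ with $|\gamma|\leq L$ and
\[
|\psi\Psi_\gamma A^j\Pi^+z|\geq M/(2\kappa).
\]
Insert an idle interval of length $s$ between $\beta$ and $\gamma$, and call the resulting word $\al_s$. Then
\[
\psi\Psi_{\al_s}x=\psi\Psi_\gamma e^{s\tilde A}z=g_0+g(s),\qquad g_0=(\psi\Psi_\gamma v)(wz),\quad g\in\cE.
\]
Here $g^+(s)=\psi\Psi_\gamma e^{s\tilde A}\Pi^+z$. The value of $(\frac d{ds}+i\om)^jg^+$ at $s=0$ is $\psi\Psi_\gamma A^j\Pi^+z$, so $\|g^+\|\geq cM$.

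We next estimate $g_0$. By \eqref{drift},
\[
|wz-wx|\leq|\psi z-\psi x|+|\ell z|+|\ell x|\leq CM.
\]
Since $vw$ is a polynomial in $A$, Lemma~\ref{markov} gives $\nu(\Phi_\al vwx)\leq CM$ for $|\al|\leq L$. Applying \eqref{drift} to the vector $vwx$ and enlarging $C$, we get
\[
|wx|\,|\psi\Psi_\gamma v-1|\leq CM.
\]
If $|wx|>CM$, these two estimates yield $|g_0|\geq(|wx|-CM)^2/|wx|\geq|wx|-2CM$. The inequality $|g_0|\geq|wx|-2CM$ is trivial otherwise. In all cases,
\[
|g_0|\geq|\psi x|-C'M.
\]

Take $S$ as in \eqref{onesided} with $Q=C'/c$. Write $g_0=|g_0|e^{i\vartheta}$ and apply \eqref{onesided} to $e^{-i\vartheta}g$. We find $s\in[0,S]$ such that
\[
|\psi\Phi_{\al_s}x|\geq|g_0|+\Re\big(e^{-i\vartheta}g(s)\big)\geq|g_0|+C'M\geq|\psi x|.
\]
Lemma~\ref{concat} thus applies to every gain, with $I=2L+1+S$ and $\mu=1$. This contradicts PE-stabilizability.
\end{proof}

\section{Characterization of PE-stabilizable pairs}\label{s-char}

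We now drop the normalization $\|A\|\leq1$ and combine the two preceding sections.

\begin{thm}\label{main}
A single-input pair $(A,b)$ has a $(T,\mu)$-stabilizer for all $T\geq\mu>0$ if and only if it is stabilizable and one of the following holds:
\begin{itemize}
\item[\rm(i)] $A$ has no eigenvalue with positive real part;
\item[\rm(ii)] $A$ has exactly one eigenvalue with positive real part, counted with multiplicity, and no eigenvalue in $i\R\setminus\{0\}$.
\end{itemize}
For every other pair, there are $T_0,\rho_0>0$ such that no $(T,\mu)$-stabilizer exists when $T\geq T_0$ and $\mu\leq\rho_0T$.
\end{thm}

\begin{proof}
Let $(A,b)$ be stabilizable. Case (i) is Proposition~\ref{known}. In case (ii), the unstable eigenvalue is real and $\cU$ is spanned by a left eigenvector. Moreover, $\cU_c=\{0\}$ and $\cN_\om=\{0\}$ for $\om\neq0$. Conditions (C1)--(C3) then follow from the Hautus test for stabilizability, and Theorem~\ref{suff} applies.

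Conversely, a PE-stabilizable pair is stabilizable. By Proposition~\ref{rank}, it has at most one unstable eigenvalue, counted with multiplicity. If it has one, that eigenvalue is real, and Proposition~\ref{osc} excludes nonzero imaginary eigenvalues.

Finally, suppose that there is no $(T_0,\mu_0)$-stabilizer, and put $\rho_0=\mu_0/(2T_0)$. An interval of length $T\geq T_0$ contains at least $T/(2T_0)$ nonoverlapping intervals of length $T_0$. Hence $\G(T_0,\mu_0)\subset\G(T,\mu)$ for $\mu\leq\rho_0T$, as in \cite[Lemma~2.4]{CS}, and the last assertion follows.
\end{proof}

\begin{thm}\label{multi}
Let $m$ be arbitrary. Assume that every eigenvalue of $A$ in $i\R\setminus\{0\}$ is nonresonant. Assume also that $A$ is invertible or that all its unstable eigenvalues are real. Then $(A,B)$ is PE-stabilizable if and only if {\rm(C1)}, {\rm(C2)} and {\rm(C3)} hold.

In particular, if $\sigma(A)\cap i\R=\emptyset$, then $(A,B)$ is PE-stabilizable if and only if
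\[
\operatorname{rank}(\Pi^+B)=\dim X^+.
\]
\end{thm}

\begin{proof}
Sufficiency is Theorem~\ref{suff}. Conditions (C1) and (C2) are necessary by Propositions~\ref{rank} and~\ref{osc2}. If $A$ is invertible, then $\cN_0=\{0\}$ and (C3) follows from (C1). If the unstable eigenvalues are real, then $\cU_c=\{0\}$ and (C3) follows from stabilizability. When $\sigma(A)\cap i\R=\emptyset$, the three conditions together are equivalent to (C1).
\end{proof}

\begin{rmk}\label{example}
The nonresonance assumption cannot simply be omitted. Consider
\[
\dot\xi=(1+i)\xi+\al u,\qquad\dot\zeta=i\zeta+\al u,\qquad\xi,\zeta,u\in\C,
\]
as a real system with $n=4$ and $m=2$. Condition (C2) fails, since $\dim(\cN_1\oplus\cU)=3$. Multiplying $\xi$, $\zeta$ and $u$ by $e^{-it}$ turns the system into two copies of the single-input pair $A=\mathrm{diag}(1,0)$, $b=(1,1)^T$. By Theorem~\ref{main}, this pair has a $(T,\mu)$-stabilizer $(k_1,k_2)$ for all $T\geq\mu>0$. The feedback $u=-k_1\xi-k_2\zeta$ commutes with the rotation, so it is a $(T,\mu)$-stabilizer of the original system.
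\end{rmk}

\section{Open problems}\label{s-open}

\begin{problem}
Characterize the PE-stabilizable pairs with $m\geq2$ that are not covered by Theorem~\ref{multi}. For these pairs, either some nonzero imaginary eigenvalue is resonant, or $0$ is an eigenvalue and some unstable eigenvalue is not real. Condition (C1) remains necessary and (C1)--(C3) remain sufficient, but Remark~\ref{example} shows that (C2) may fail.
\end{problem}

\begin{problem}
For a stabilizable pair that is not PE-stabilizable, describe the set of $(T,\mu)$ for which a stabilizer exists. We have not tried to optimize the constants of Section~\ref{s-nec}. A first test case is the single-input pair with spectrum $\{1,\pm i\om\}$ as $\om\to0$, whose limit in companion form is PE-stabilizable.
\end{problem}

\begin{problem}
Our obstructions concern constant linear feedback. How does Theorem~\ref{main} change if one allows nonlinear static feedback that does not depend on $\al$?
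\end{problem}

\end{document}
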